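\documentclass[12pt,onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bs}{\boldsymbol{s}}

\begin{document}

\title{Convergence of Distributed AP Association Without a Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a database-assisted white-space network, mobile secondary users choose among finitely many access points (APs). Chen and Huang modeled this choice as a state-based game, in which a user's data rate is a user- and AP-specific constant times a function of the AP's load, and moving has a non-negative cost. They showed that better response updates, made by one user at a time, always end at a state-based Nash equilibrium. In this paper, we prove their theorem by a single cancellation. If the updates formed a cycle, then multiplying their inequalities would give a strict inequality with the same factors on both sides. The proof needs no potential function, logarithm, or division. It holds for arbitrary non-negative constants and load functions, including the cases with zero rates in which the usual potential degenerates.
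\end{abstract}

\section{Introduction}

Unlicensed devices in the TV white spaces learn from a geo-location database which channels they may use. Chen and Huang \cite{CH} studied a two-tier network built around such a database. In the upper tier, each access point (AP) selects a vacant channel. In the lower tier, each secondary user selects an AP, and weighs the data rate that it would obtain there against the cost of moving.

The key challenge in the lower tier is to rule out endless movement. A user who joins an AP slows down the users already there, and they may move in turn. Users also value the APs differently, and selfish updates can cycle in congestion games with general player-specific payoffs \cite{Mil}. The main theorem of \cite{CH}, by which we mean its Theorems 5 and 6 together, says that this never happens in the AP association game: every improvement path is finite, and the updates end at a state-based Nash equilibrium.

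The proof in \cite{CH} introduces a logarithmic state-based potential and computes its change in a separate lemma. The shortest earlier route that we know is Rosenthal's potential \cite{Ros}, as extended to player-specific constants by Mavronicolas \emph{et al.} \cite{MMMT}. Both routes construct a global function and verify an identity for it, and both need positive rates. We instead count the factors in the improvement inequalities themselves. Our results are as follows (see also Table \ref{tab:summary}):
\begin{itemize}
\item \emph{Finite improvement property by cancellation}: Around a cycle, each user joins an AP as often as it leaves it, and each load rises to a level as often as it falls from it. These two facts prove the finite improvement property whenever the rates have the product form of \cite{CH} with non-negative factors and the mobility costs are non-negative. This covers every instance of the original game, without a case distinction.
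\item \emph{Convergence to equilibrium}: Under the same assumptions, the equilibrium statement follows directly from its definition. For a fixed population of users who stay put when indifferent, we also obtain the almost sure convergence of the randomized association algorithm.
\item \emph{The AP tier}: For completeness, we give a short proof of the other game-theoretic convergence result of \cite{CH}, that non-cooperative channel selection with symmetric interference distances is a potential game. That argument is standard, and we claim no novelty for it.
\end{itemize}

\begin{table}[t]
\caption{\label{tab:summary}Results and proof methods}
\small
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Statement & In \cite{CH} & Here & Method\\
\hline
AP association: improvement paths are finite & Theorem 5 & Theorem \ref{thm:fip} & Cancellation\\
\hline
AP association: updates end at an equilibrium & Theorem 6 & Theorem \ref{thm:ne} & Definition\\
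\hline
Symmetric channel selection: potential game & Theorems 3, 4 & Theorem \ref{thm:ap} & Standard \cite{Ui,SHS}\\
\hline
\end{tabular}
\end{table}

We state the model and prove the main theorem in Section \ref{sec:assoc}, and treat channel selection in Section \ref{sec:channel}. Section \ref{sec:compare} illustrates the proof and compares it with the potential method. Sections \ref{sec:related} and \ref{sec:conclusion} discuss the related work and conclude. None of our proofs relies on a cited result.

\section{\label{sec:assoc}Distributed AP Association}

\subsection{System Model}

We first recall the model of \cite{CH}. There is a set $\mathcal{N}=\{1,\dots,N\}$ of APs and a set $\mathcal{K}=\{1,\dots,K\}$ of users. In a profile $\bb=(b_1,\dots,b_K)\in\mathcal{N}^K$, user $k$ associates with AP $b_k$. The \emph{load} $x_n(\bb)$ is the number of users at AP $n$. A user $k$ at AP $n=b_k$ receives the data rate
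\begin{equation}
r_k(\bb)=w_{kn}\,g(x_n(\bb)).\label{eq:rate}
\end{equation}
In \cite{CH}, the constant $w_{kn}=H_n^kU_n(\ba^*)$ is the user's transmission gain times the AP's fixed throughput, and
\begin{equation}
g(x)=\frac{1}{\lambda_{\max}}\sum_{\lambda=1}^{\lambda_{\max}}\left(1-\frac{\lambda}{\lambda_{\max}}\right)^{x-1}\qquad(\text{with }0^0=1)\label{eq:g}
\end{equation}
is the probability that a given one of $x$ users wins a random backoff with $\lambda_{\max}$ mini-slots. We will not need these formulas. We allow all $w_{kn}$ and $g(1),\dots,g(K)$ to be \emph{arbitrary non-negative numbers}.

\subsection{AP Association Game}

The state-based game has the following ingredients:
\begin{itemize}
\item State $\bs\in\mathcal{N}^K$: the APs at which the users are currently located.
\item Strategy $b_k\in\mathcal{N}$: the AP that user $k$ selects next.
\item State transition $F(\bb,\bs)=\bb$: every user goes to its selected AP.
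\item Payoff $V_k(\bb,\bs)=r_k(\bb)-\delta_kd_{b_ks_k}$: the data rate minus the mobility cost. Here $\delta_k\geq0$, and the distance $d_{nm}\geq0$ from AP $m$ to AP $n$ satisfies $d_{nn}=0$. It need not be symmetric.
\end{itemize}

\begin{defn}[\textbf{Improvement Path} \cite{CH}]
A better response update in state $\bs$ is a move by a single user $k$ to an AP $b_k\neq s_k$ such that $\bb=(b_k,s_{-k})$ satisfies $V_k(\bb,\bs)>V_k(\bs,\bs)$. The next state is $\bb$. An improvement path is a sequence of consecutive better response updates.
\end{defn}

\begin{thm}\label{thm:fip}
In the AP association game with rates (\ref{eq:rate}), non-negative factors $w_{kn}$ and $g(j)$, and non-negative mobility costs, every improvement path is finite.
\end{thm}
\begin{proof}
Consider an update in which user $k$ leaves AP $m$, whose load falls from $x$ to $x-1$, and joins AP $n$, whose load rises from $y-1$ to $y$. Staying is free and moving has a non-negative cost, so
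\begin{equation}
w_{kn}\,g(y)>w_{km}\,g(x)\geq0.\label{eq:move}
\end{equation}
An infinite path would visit some state twice. Multiply the inequalities (\ref{eq:move}) of the updates between the two visits, so that the left product strictly exceeds the right one. Since every user and every load ends where it began, we have two facts:
\begin{enumerate}
\item Each user $k$ joins each AP $n$ as often as it leaves it. Hence each $w_{kn}$ occurs equally often on the two sides.
\item Each load, moving by unit steps, goes from $j-1$ to $j$ as often as from $j$ to $j-1$. Hence each $g(j)$ occurs equally often on the two sides.
\end{enumerate}
The two products are therefore equal, which is a contradiction.
\end{proof}

We next identify the point where the updates stop. Let $\triangle(\bb,\bs^0)=\{\bs^t:t\geq1\}$, where $\bs^t=F(\bb,\bs^{t-1})$, be the set of states reached from $\bs^0$ by repeatedly playing $\bb$.

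\begin{defn}[\textbf{State-based Nash Equilibrium} \cite{LM,CH}]\label{def:ne}
A pair $(\bb^*,\bs^*)$ is a state-based Nash equilibrium when\\
1) $\bs^*\in\triangle(\bb^*,\bs^*)$, and\\
2) $V_k(\bb^*,\bs)\geq V_k((b_k,b_{-k}^*),\bs)$ for all $k\in\mathcal{K}$, $b_k\in\mathcal{N}$, and $\bs\in\triangle(\bb^*,\bs^*)$.
\end{defn}

\begin{thm}\label{thm:ne}
Under the assumptions of Theorem \ref{thm:fip}, start from any state and perform better response updates, in any order, for as long as one is available. The process ends after finitely many updates at a state-based Nash equilibrium $(\bb^*,\bs^*)$ with $\bs^*=F(\bb^*,\bs^*)=\bb^*$.
\end{thm}
\begin{proof}
By Theorem \ref{thm:fip}, the process stops at a state $\bs^*$ with no better response update. Put $\bb^*=\bs^*$. Then $\triangle(\bb^*,\bs^*)=\{\bs^*\}$. So condition 1) holds, and condition 2) says exactly that $\bs^*$ has no better response update.
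\end{proof}

This completes the proof of the main theorem of \cite{CH}.

\subsection{AP Association Algorithm}

In Algorithm 3 of \cite{CH}, the users repeatedly run independent exponential timers with a common finite mean. When its timer expires in state $\bs$, user $k$ selects an AP $b_k$ that maximizes $V_k((b_k,s_{-k}),\bs)$.

\begin{cor}
Under the assumptions of Theorem \ref{thm:fip}, let the set of users be fixed. Suppose either that users stay whenever staying is a best response, or that every move has a positive cost. Then, with probability one, the algorithm settles at a state-based Nash equilibrium after finitely many moves.
\end{cor}
\begin{proof}
With probability one, no two timers expire together and every user is activated at arbitrarily late times. Under either hypothesis, each move satisfies (\ref{eq:move}). This is the only property of payoffs used in proving Theorem \ref{thm:fip}, so there are finitely many moves. Every user is later activated in the final state and stays. That state thus has no better response update, and Theorem \ref{thm:ne} applies.
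\end{proof}

\section{\label{sec:channel}Non-cooperative Channel Selection}

We now turn to the AP tier. AP $n$ selects a channel $a_n$ from a finite non-empty set $\mathcal{M}_n$. Its payoff is the throughput
\[
U_n(\ba)=B\log_2\left(1+\frac{P_n/\ell_n^{\theta}}{J_n(\ba)}\right),\qquad
J_n(\ba)=\omega_{a_n}^n+\sum_{i\neq n:\,a_i=a_n}\frac{P_i}{\ell_{in}^{\theta}}.
\]
The bandwidth $B$, powers $P_n$, noise levels $\omega_m^n$, coverage radii $\ell_n$, interference distances $\ell_{in}$, and path loss factor $\theta$ are all positive. The symmetry assumed below is also used in the proof of Theorem 3 of \cite{CH}.

\begin{thm}\label{thm:ap}
Suppose that $\ell_{ij}=\ell_{ji}$ for all $i\neq j$. When a single AP $n$ changes its channel, the change in $U_n$ has the same sign as the change in
\[
\Phi(\ba)=-\sum_i\sum_{j\neq i}\frac{P_iP_j}{\ell_{ij}^{\theta}}I_{\{a_i=a_j\}}-2\sum_iP_i\omega_{a_i}^i,
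\]
where $I$ is the indicator function. The game is thus an ordinal potential game, and it has the finite improvement property and a pure Nash equilibrium.
\end{thm}
\begin{proof}
By symmetry, the terms of $\Phi$ that involve $a_n$ sum to $-2P_nJ_n(\ba)$. For fixed $a_{-n}$, both $\Phi$ and $U_n$ are therefore strictly decreasing functions of $J_n$, and the signs agree. Each better response raises $\Phi$, so no profile repeats. The updates must then stop, and they stop at a Nash equilibrium.
\end{proof}

\section{\label{sec:compare}Examples and Comparison}

\subsection{Cancellation Around a Cycle}

Table \ref{tab:cycle} shows a closed sequence of four moves with two users and two APs. Each of the two rate columns has the product $w_{11}w_{12}w_{21}w_{22}\,g(1)^2g(2)^2$, so the four moves cannot all be improvements. Note that no complete expression appears in both columns. The $w$ factors and the $g$ factors are matched separately, and this is where the product form (\ref{eq:rate}) is used.

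\begin{table}[t]
\caption{\label{tab:cycle}A closed sequence of moves}
\small
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Move & Mover & Rate after & Rate before\\
\hline
$(1,1)\to(2,1)$ & $1$ & $w_{12}\,g(1)$ & $w_{11}\,g(2)$\\
$(2,1)\to(2,2)$ & $2$ & $w_{22}\,g(2)$ & $w_{21}\,g(1)$\\
$(2,2)\to(1,2)$ & $1$ & $w_{11}\,g(1)$ & $w_{12}\,g(2)$\\
$(1,2)\to(1,1)$ & $2$ & $w_{21}\,g(2)$ & $w_{22}\,g(1)$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison With the Potential Method}

In its most economical form, the method of \cite{Ros,MMMT} also starts from (\ref{eq:move}). It then constructs the function
\[
Q(\bb)=\prod_{k=1}^{K}w_{kb_k}\prod_{n=1}^{N}\prod_{j=1}^{x_n(\bb)}g(j),
\]
verifies that $Q(\bb)\,r_k(\bs)=Q(\bs)\,r_k(\bb)$ when user $k$ changes $\bs$ to $\bb$, and uses the positivity of all factors to deduce that $Q$ increases. The potential of \cite{CH} is $\ln Q$, once its terms $\ln g(0)$ are dropped.

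Our proof replaces the construction and the identity by two counting facts, and it removes the positivity requirement. That requirement can fail within the original model. If $\lambda_{\max}=1$, then (\ref{eq:g}) gives $g(1)=1$ and $g(j)=0$ for $j\geq2$, so $Q$ is identically zero whenever $K>N$. Better response updates still occur. For example, take $N=2$, $K=3$, all $w_{kn}=1$, and a mobility cost of $1/2$. From the state $(1,1,1)$, a user raises its payoff from $0$ to $1/2$ by moving. A proof through $Q$ needs a separate, though easy, argument for this case, whereas the proof of Theorem \ref{thm:fip} applies as written.

The two methods are closely related. When all factors are positive, multiplying the identity for $Q$ around a cycle also shows that our two products are equal. The potential proof is itself short, and the saving over it lies in the auxiliary function and the extra case, more than in the number of lines.

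Dropping the potential also simplifies the equilibrium step. The proof of Theorem 6 of \cite{CH} passes through the assertion that no single user can increase the potential at the final state. With mobility costs, this assertion can fail. Take one user, two APs, $g(1)=1$, $w_{11}=1$, $w_{12}=2$, and a mobility cost of $2$. The user stays at AP $1$, although moving would double $Q$. The theorem is unaffected, since the proof of Theorem \ref{thm:ne} does not need the assertion.

\section{\label{sec:related}Related Work}

Convergence in congestion games is usually proved with a potential function. Rosenthal in \cite{Ros} introduced the basic construction. Monderer and Shapley in \cite{MS} developed the general theory of potential games. Mavronicolas \emph{et al.} in \cite{MMMT} considered unweighted games on parallel links, where a non-decreasing delay function is combined with a player-specific constant through the operation of a totally ordered abelian group. They showed that every such game has a generalized ordinal potential. This is the closest earlier result. For positive factors and non-increasing $g$, it yields Theorem \ref{thm:fip} from (\ref{eq:move}), with delays $1/g$ and constants $1/w_{kn}$ in the multiplicative group of positive reals.

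Reasoning about cycles is also an established idea. Monderer and Shapley in \cite{MS} characterized exact potential games as those in which the movers' payoff changes sum to zero around every closed path. The equality of our two products is a multiplicative form of that condition. Milchtaich in \cite{Mil} excluded improvement cycles directly for player-specific congestion games with two resources. The closest earlier proof technique that we know is that of Liu \emph{et al.} in \cite{LAW}. For two-resource games on an interference graph, they summed inequalities around a supposed cycle and showed that each pair of users contributes equally to both sides. The balance between upward and downward crossings of a level is a classical tool of queueing theory; see, for example, Brill and Posner \cite{BP}. In this paper, we combine these ideas to obtain a direct proof for the AP association game with any number of APs.

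For channel selection, Ui in \cite{Ui} showed that symmetric pairwise interactions give a potential game. Southwell \emph{et al.} in \cite{SHS} used total congestion as a potential for games with homogeneous resources on weighted undirected graphs. Yamamoto in \cite{Yam} surveyed such arguments for wireless networks. Our proof of Theorem \ref{thm:ap} is an instance of this known method.

\section{\label{sec:conclusion}Conclusion}

In this paper, we give a self-contained proof of Chen and Huang's theorem that better response updates in the AP association game end at a state-based Nash equilibrium. The proof uses only the finiteness of the game, the product form of the rates, and the non-negativity of the factors and mobility costs.

The argument shows that no state repeats, and so bounds the number of updates by $N^K-1$. For future work, it would be interesting to see whether counting factors along open paths gives sharp bounds on the convergence time.

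\end{document}
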